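# The Additive Approximability of Reservation Problems with Cancellations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the multi-period/multi-knapsack problem, which Van Hentenryck, Bent, Mercier, and Vergados introduced to model cancellations in reservation systems. Overbooking is not allowed, the number of bins is part of the input, and M denotes the number of cancellations. For every fixed set of request types with at least two distinct sizes, the best additive error achievable in polynomial time is shown to be Θ(M^{1/4}), unless P = NP. The lower bound encodes the discrepancy of an arbitrary set system and already holds for sizes 1 and 2. The same construction gives the known integer programming models an integrality gap of Ω(M^{1/4}), even after all valid single-bin inequalities are added. The matching algorithm applies whenever the request sizes are bounded by a constant. The paper also derives lower bounds on computing regrets in polynomial time when an optimal solution of the scenario is given.

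## 1 Introduction

Online stochastic reservation algorithms [2, 18] decide where to place a request by sampling scenarios of the future and optimizing each of them. Without cancellations, a scenario is a multi-knapsack problem. With cancellations, the bin capacities grow over time and a scenario becomes a *multi-period/multi-knapsack problem*. Van Hentenryck et al. [18] give two equivalent integer programs for it and report that, on their benchmarks, the better one is only about 2.5 times slower than the single-period model. They also give a constant-factor *sub-optimality approximation* for the single-period problem, which repairs an optimal solution when one request is forced into a given bin.

This paper asks how far these results can be improved. The single-period problem has a polynomial-time approximation scheme [4] and is solvable exactly in polynomial time when the request types are fixed (see, e.g., [9]). One might therefore hope that a better model, or a better repair procedure, would make cancellations essentially free.

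The paper shows that this is not so in the worst case, and determines the cost up to a constant factor. Consider instances with M cancellations, any number of bins, and no overbooking.

- For any two fixed request types of different sizes, there is an ε > 0 such that additive error εM^{1/4} is NP-hard to achieve (Theorem 1). The models of [18] have an integrality gap of this order, which no single-bin cutting planes can remove (Theorem 2).
- If the sizes are bounded by a constant and the rewards are at most w_max, additive error O(w_max(M+1)^{1/4}) is achievable in polynomial time (Theorem 3). The error does not depend on the number of bins or requests.
- Regrets remain hard when an optimal solution is given. With sizes 1 and 2 and unit rewards, the regret of a request of size 1 is 0 or 1, and deciding which is NP-hard (Theorem 4). If the forced request may be large and the other types are fixed, with at least two sizes, the threshold is again Θ(M^{1/4}) (Theorem 5). If all sizes are unrestricted, the approximation factor cannot approach 1 unless P = NP (Theorem 6).

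Section 2 defines the problem and states the results used from discrepancy theory. Sections 3 and 4 present the lower bound and the matching algorithm. Section 5 treats regrets, and Section 6 relates the results to earlier work.

## 2 The Multi-Period/Multi-Knapsack Problem

### 2.1 The Offline Problem

An instance I has a set B of bins and periods 0, …, M. Bin b has a nonnegative integer capacity C_b(m) in period m. From one period to the next, the capacity of exactly one bin increases, which represents a cancellation, and the other capacities are unchanged.

The requests form an explicitly listed set R. Request r has a positive integer size c_r, a reward w_r > 0, and an arrival period t_r. Its *type* is the pair (c_r, w_r). The largest reward is denoted by w_max.

An assignment places each request in a bin or rejects it. For every b and m, the requests placed in b that arrive by period m must have total size at most C_b(m). The maximum total reward of the accepted requests is OPT(I), and

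$$\mathrm{loss}(I)=w(R)-\mathrm{OPT}(I).$$

**The Integer Programming Models** Model (IP₁) of [18] has a variable for each bin, period, and type, which counts the requests of that type and period placed in the bin. Besides the capacity constraints, it has availability constraints that bound the sum over all bins by the number of arrivals. Model (IP₂) aggregates the variables of a bin over the periods between two consecutive increases of that bin. This aggregation maps fractional solutions of (IP₁) to fractional solutions of (IP₂).

### 2.2 The Configuration Relaxation

Let all sizes be at most Δ. A *slot* has a size k ∈ {1, …, Δ} and an opening period. A *plan* for bin b is a multiset P of slots such that, for all m, the slots that open by period m have total size at most C_b(m). Let a_{k,m}(P) be the number of slots of size k that open by period m.

The configuration relaxation chooses z ∈ [0,1]^R and, for each bin b, a probability distribution π_b over its plans:

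$$
\mathrm{LP}(I)=\max \sum_r w_r z_r
\quad\text{such that}\quad
\sum_{r:\,c_r=k,\ t_r\le m} z_r\ \le\ \sum_b \mathbf E_{\pi_b}[a_{k,m}]\quad\text{for all }k,m.
$$

Creating one slot for each accepted request shows that LP(I) ≥ OPT(I). The next lemma goes from plans back to assignments. Its point is that a shortage of slots is paid for once, and not once per period.

**Lemma 1.** *Let z ∈ [0,1]^R, plans (P_b), and D ≥ 0 satisfy*

$$\sum_{r:\,c_r=k,\ t_r\le m} z_r\le \sum_b a_{k,m}(P_b)+D\quad\text{for all }k,m.$$

*Then an assignment of value at least Σ_r w_r z_r − ΔD w_max can be computed in polynomial time.*

*Proof.* For each size, remove mass D from z, starting with the earliest requests, or remove all the mass if there is less. This costs at most ΔD w_max, and the inequalities now hold with D = 0.

When the requests are sorted by size and then by arrival, the rows of this system have consecutive ones, so its matrix is totally unimodular. The right-hand sides are integers, and linear programming gives a 0/1 solution of no smaller value. Place the i-th selected request of size k in the bin that owns the i-th earliest slot of size k. Each slot opens no later than its request arrives, so the assignment is feasible. □

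If all requests have the same size, each bin should open slots of that size as early as possible, and Lemma 1 with D = 0 solves the problem exactly.

### 2.3 Discrepancy

For a coloring χ: [N] → {−1,1} and S ⊆ [N], write χ(S) = Σ_{i∈S} χ(i). The discrepancy of χ on a set system 𝒮 is max_{S∈𝒮} |χ(S)|. Its minimum over all colorings is disc(𝒮).

**Fact 1** (Charikar, Newman, and Nikolov [3]). *There are constants κ ≥ 1 and δ > 0 such that, for systems of at most κN subsets of [N], it is NP-hard to distinguish disc(𝒮) = 0 from disc(𝒮) ≥ δ√N.*

A system containing a set of odd size has nonzero discrepancy, so all sets may be assumed to have even size. By repeating sets, it may also be assumed that there are at least N of them.

**Fact 2** (Levy, Ramadas, and Rothvoss [10]). *The following can be done in deterministic polynomial time.*

*(a) Given n ≥ 16, χ ∈ [−1,1]^n, vectors v_s ∈ ℝ^n, and numbers λ_s ≥ 0 with Σ_s exp(−λ_s²/16) ≤ n/64, find χ′ ∈ [−1,1]^n with at least n/2 coordinates in {−1,1} such that |⟨v_s, χ′−χ⟩| ≤ cλ_s‖v_s‖₂ for all s. Here c is an absolute constant.*

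*(b) Given O(N) subsets of [N], find a coloring of discrepancy O(√N).*

Part (a) is Theorem 1 of [10] applied to the vectors ±v_s/‖v_s‖₂, and derandomizes a theorem of Lovett and Meka [12]. Part (b) is an algorithmic form of Spencer's theorem [16].

## 3 The Lower Bound

This section fixes two request types: *small* requests of size p and *large* requests of size q > p. Their rewards are arbitrary positive constants.

### 3.1 The Construction

The idea is easiest to see for p = 1 and q = 2. A small request in a bin displaces a large request when the capacity of the bin is even, and displaces nothing when it is odd. Cancellations can reset these parities again and again. A single early decision per bin can therefore be tested against any sequence of subsets of the bins.

Formally, the construction takes sets A_1, …, A_τ ⊆ [n] and integers ν, β_1, …, β_τ ∈ {0, …, n}. There are n bins, each of initial capacity p, and ν small requests arrive in period 0. Then come τ rounds. Round j has two steps.

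1. By successive increases of p, the capacity of bin b is raised to pqj if b ∈ A_j, and to pqj + p otherwise.
2. Large requests arrive, bringing their total number to npj − β_j.

Every capacity increases in every round, since pq(j−1) + p < pqj. The totals npj − β_j are nonnegative and nondecreasing. The number of cancellations satisfies n(qτ−1) ≤ M ≤ nqτ.

A bin can hold at most one small request, because its capacity is p when they arrive.

**Lemma 2.** *Let X ⊆ [n] with |X| ≤ ν. Among the assignments in which exactly the bins of X hold a small request, the minimum number of rejected large requests is*

$$v(X)=\max\Big\{0,\ \max_j\big(|X\cap A_j|-\beta_j\big)\Big\}.$$

*An assignment attaining it can be computed in polynomial time.*

*Proof.* Since 0 < p < q, the number of large requests that bin b can hold in round j is as follows.

| | b ∈ A_j | b ∉ A_j |
|---|---|---|
| b ∈ X | pj − 1 | pj |
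| b ∉ X | pj | pj |

The total room in round j is thus npj − |X ∩ A_j|, and at least |X ∩ A_j| − β_j large requests are rejected.

Conversely, reject the first v(X) large requests. The number of remaining large requests that have arrived by round j never exceeds the total room, and the room of each bin is nondecreasing in j. Each of them can therefore be placed, on arrival, in any bin that still has room. □

### 3.2 Hardness of Approximation

Let 𝒮 be a system of even-sized subsets of [N]. Define the instance I(𝒮) by taking n = 2N and ν = N. The sets A_j are the sets S ∈ 𝒮 together with their complements [2N] ∖ S, and β_j = |A_j|/2.

**Lemma 3.** *Every assignment for I(𝒮) rejects at least disc(𝒮)/2 requests. From a coloring of discrepancy d, one can compute in polynomial time an assignment that rejects at most d/2 requests.*

*Proof.* For X ⊆ [2N], let χ be 1 on X and −1 elsewhere. Then |X ∩ A_j| − β_j = χ(A_j)/2.

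Suppose that an assignment rejects u small and v large requests, and let X be the set of bins holding a small request. Then χ([2N]) = −2u, and Lemma 2 gives χ(A_j) ≤ 2v for all j. For S ∈ 𝒮, it follows that

$$-2u-2v\ \le\ \chi([2N])-\chi([2N]\setminus S)\ =\ \chi(S)\ \le\ 2v .$$

Hence disc(𝒮) ≤ 2(u+v).

Conversely, extend a coloring of discrepancy d by χ(N+i) = −χ(i), and let X = χ⁻¹(1). Then |X| = N, so all small requests are accepted. Since χ([2N]) = 0, we have |χ(A_j)| ≤ d for all j, and Lemma 2 applies with v(X) ≤ d/2. □

**Theorem 1.** *For any two fixed request types with sizes p < q, there is an ε > 0 such that it is NP-hard to distinguish loss(I) = 0 from loss(I) > εM^{1/4}. This holds for instances that use only these types and in which every capacity increase equals p.*

*Proof.* Take 𝒮 as in Fact 1. Then I(𝒮) has M = Θ(N²). If disc(𝒮) = 0, Lemma 3 gives loss 0. If disc(𝒮) ≥ δ√N, every assignment rejects at least δ√N/2 = Ω(M^{1/4}) requests. □

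### 3.3 The Gap of the Integer Programming Models

The next bound needs no complexity assumption.

**Theorem 2.** *For any two fixed request types of different sizes, there are instances with arbitrarily large M such that LP(I) − OPT(I) = Ω(M^{1/4}). The same gap holds for the linear relaxations of (IP₁) and (IP₂), even after adding every valid inequality whose variables belong to a single bin.*

*Proof.* Let N ≥ 4 be a power of two and let H be an N × N Hadamard matrix whose first row is all ones. Let 𝒮 consist of the sets S_i = {b : H_{ib} = 1}, which have even size. For any coloring χ, we have ‖Hχ‖₂² = N² and (Hχ)_i = 2χ(S_i) − χ(S_1). Hence disc(𝒮) ≥ √N/3. The instance I(𝒮) has M = Θ(N²) and, by Lemma 3, loss Ω(M^{1/4}).

Consider two patterns for each bin. The first accepts a small request and the second does not. Both fill all their room with large requests in every round. Give each pattern weight 1/2.

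The resulting fractional solution accepts N small requests. By round j, it accepts npj − |A_j|/2 large requests. These are exactly the numbers that arrive, so all availability constraints hold and the value is w(R). Viewing the patterns as plans also gives LP(I) = w(R).

A pattern takes at most p+1 large requests in a round, while at least np − n/2 ≥ p+1 arrive. Each pattern, with all other bins empty, is therefore a feasible integer solution. An inequality that is valid and involves only one bin holds for both of its patterns, and hence for their average. The same argument applies after aggregation to (IP₂). □

## 4 A Matching Algorithm

This section shows that the exponent 1/4 is exact, with no logarithmic factor, and that additional fixed sizes do not increase it.

**Theorem 3.** *For every Δ, there is a constant γ_Δ such that all instances with request sizes at most Δ satisfy*

$$\mathrm{LP}(I)-\mathrm{OPT}(I)\le\gamma_\Delta\, w_{\max}(M+1)^{1/4}.$$

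*For fixed Δ, an assignment of value at least OPT(I) − γ_Δ w_max(M+1)^{1/4} can be computed in polynomial time.*

By Lemma 1, it suffices to find one plan per bin so that every total slot count is at most O((M+1)^{1/4}) below its value in the relaxation. The difficulty is that two plans for the same bin may have very different slot counts, so discrepancy bounds do not apply to these counts directly. The algorithm therefore has two stages. It first selects plans that balance certain quantities on which each bin has bounded influence. It then corrects the slot counts by exchanging groups of slots of equal total size.

### 4.1 Solving the Relaxation

Consider a sequence k_1, k_2, … of sizes in {1, …, Δ} with sum C_b(M). Its *greedy plan* opens the i-th slot in the first period in which the capacity of b is at least k_1 + … + k_i. Every greedy plan P satisfies

$$C_b(m)-\Delta<\sum_k k\,a_{k,m}(P)\le C_b(m)\quad\text{for all }m. \tag{1}$$

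Any plan can be replaced by a greedy plan without decreasing any a_{k,m}: list its slots by opening period and append slots of size 1.

Greedy plans are the paths from 0 to C_b(M) in the graph with arcs (s, s+k) for 1 ≤ k ≤ Δ. Moreover, a_{k,m} counts the arcs of length k whose head is at most C_b(m). The relaxation is thus an arc-flow program, as in [17]. It can be solved, and its flows decomposed into paths, in time polynomial in the input size and the largest capacity.

Now fix the Δ(M+1) values Σ_b **E**[a_{k,m}] and pass to a basic solution in the path probabilities. It has at most |B| + Δ(M+1) positive entries, so the number n of bins that use more than one plan is at most Δ(M+1). The other bins keep their plans and are set aside. If n = 0, nothing remains to be rounded.

For the n remaining bins, it is convenient to renumber time. They start with capacity 0 and receive their initial capacities one at a time, in periods 1, …, n. The original period m becomes period n+m. Idle periods are appended to reach a horizon

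$$T=2^L\le 2(\Delta+1)(M+1).$$

Each sequence of sizes defines a greedy plan on this horizon, with unchanged slot counts in the original periods. At most one bin has an increase in each period, and a greedy plan opens slots only when its bin has an increase.

### 4.2 Selecting the Plans

The first lemma is a multi-scale partial coloring argument in the manner of Matoušek and Spencer [13].

**Lemma 4.** *Let α, μ ≥ 1. Consider vectors in [−1,1]^N arranged in levels 0, …, L. Level i has at most α2^{L−i} vectors, each with at most μ2^i nonzero entries. One can compute in polynomial time χ ∈ {−1,1}^N such that*

$$\sum_{i=0}^{L}\ \max_{v\text{ in level }i}|\langle v,\chi\rangle| = O_\alpha\big((\mu2^L)^{1/4}\big).$$

*Proof.* Let g = ⌈log₂(192α)⌉ and start from χ = 0. While there are N′ ≥ 16 coordinates in (−1,1), apply Fact 2(a) to these coordinates as follows. Let 2^j ≤ N′ < 2^{j+1}. For level i, put d = L+g−j−i. Use λ = 0 if d ≤ 0, and λ = √(32d) otherwise. Level i has at most α2^{j−g+d} vectors, so

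$$\sum e^{-\lambda^2/16}\le\alpha2^{j-g}\Big(\sum_{d\le0}2^d+\sum_{d\ge1}2^de^{-2d}\Big)\le3\alpha2^{j-g}\le N'/64 .$$

On these coordinates, a vector of level i has squared norm at most min(μ2^i, 2^{j+1}). Each phase at least halves N′, so each j occurs at most once. The error, summed over all levels and phases, is therefore at most

$$\sum_{d\ge1}c\sqrt{32d}\ \sum_{j}\sqrt{\min\big(\mu2^{L+g-d-j},\,2^{j+1}\big)} .$$

The terms of the inner sum decrease geometrically on both sides of the point where the two arguments are equal. That sum is thus O((μ2^{L+g−d})^{1/4}), and the sum over d is O_α((μ2^L)^{1/4}).

Fewer than 16 coordinates remain. Rounding them arbitrarily adds at most 32(L+1) = O(2^{L/4}). □

A *statistic* is a function f = Σ_b f_b(P_b) of the selected plans. It *involves* bin b if f_b is not constant. It has *range* ρ if each f_b takes its values in an interval of length ρ. The next lemma uses the bit-by-bit rounding of Lovász, Spencer, and Vesztergombi [11].

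**Lemma 5.** *Let each bin have an explicitly given distribution over plans. Consider statistics of range ρ arranged in levels 0, …, L. Level i has at most α2^{L−i} statistics, each involving at most 2^i bins. One can select in polynomial time one plan from each distribution so that*

$$\sum_{i=0}^L\ \max_{f\text{ in level }i}|f-\mathbf E f| = O_\alpha(\rho\,2^{L/4}).$$

*Proof.* After shifting and scaling, every f_b takes values in [0,1]. Let h₀ be the least integer such that 2^{h₀} is at least L+1 times the total number of plans. Round each probability up or down to a multiple of 2^{−h₀}, keeping the sum in each bin equal to 1. This changes each expectation by at most 1/(L+1).

For h = h₀, …, 1, suppose that all probabilities are multiples of 2^{−h}. In each bin, the number of plans whose probability is an odd multiple of 2^{−h} is even and at most 2^h. Pair these plans. For each statistic f, form a vector v with the entry f_b(P) − f_b(P′) for each pair (P, P′) of each bin b.

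Lemma 4 applies with μ = 2^h and gives a sign to each pair. Move probability 2^{−h} from P′ to P if the sign is positive, and from P to P′ otherwise. All probabilities become nonnegative multiples of 2^{−(h−1)}, and **E**f changes by 2^{−h}⟨v,χ⟩.

At the end, each distribution is concentrated on one plan. The total error is at most

$$1+\sum_{h\ge1}2^{-h}\,O_\alpha\big(2^{(h+L)/4}\big)=O_\alpha(2^{L/4}). \qquad\square$$

### 4.3 Bundles

Let Λ = lcm(1, …, Δ). In a greedy plan, list the slots of size k in order and cut the list into consecutive groups of Λ/k slots, called *k-bundles*. Fewer than Λ/k slots are left over at the end. Every bundle has total size Λ.

The *dyadic intervals* of level i are the 2^{L−i} consecutive blocks of 2^i periods that partition [1,T]. The *home* of a bundle is the smallest dyadic interval containing the opening periods of all its slots. For a dyadic interval J, define the following counts over the n bins:

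- x_{J,k} is the number of k-bundles whose home is J;
- y_J is the number of bundles, of all sizes, whose home is contained in J;
- ℓ_{J,k} is the number of slots of size k that open in J and belong to no bundle whose home is contained in J.

The statistics of level i are y_J and ℓ_{J,k} for the intervals J of level i, together with x_{J,k} when i ≥ 1. The counts x_{J,k} of level 0 are left uncontrolled.

**Lemma 6.** *Each statistic of level i involves at most 2^i bins and has range 2Λ+2.*

*Proof.* A bin with no increase in J opens no slot in J and contributes 0. At most |J| = 2^i bins have an increase in J. Fix such a bin and let η be its total increase during J.

Its slots of size k that open in J are consecutive in their list. All of them, except fewer than Λ/k at each end, belong to bundles whose home is contained in J. The contribution of the bin to ℓ_{J,k} thus lies in [0, 2Λ/k].

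By (1), its slots that open in J have total size within Δ of η. Those counted by the ℓ_{J,k} have total size at most 2ΛΔ. The contribution to Λy_J therefore lies in [η − Δ − 2ΛΔ, η + Δ], and y_J has range 2Δ + 2Δ/Λ ≤ 2Λ + 2.

Finally, let i ≥ 1. A k-bundle with home J has slots in both halves of J. It must contain the last slot of size k that opens in the left half, so the bin has at most one such bundle. □

Apply Lemma 5 with α = 2Δ+1. From now on, x, y, and ℓ denote the counts for the selected plans, and a bar denotes an expectation under the solution of the relaxation. Let D_i be the largest error of a statistic of level i. Then

$$D:=\sum_{i=0}^L D_i=O_\Delta(T^{1/4}). \tag{2}$$

### 4.4 Correcting the Plans

To *convert* a bundle to size k, replace its slots by Λ/k slots of size k, all opening in the period in which its last slot opened. The total size open in any period does not increase, so the result is still a plan. A converted bundle keeps its home, and its new slots open inside that home.

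Algorithm CONVERT, in Figure 1, releases the bundles in excess of their expected number and converts each of them to the size that is currently scarcest. The variable e_k is the surplus of k-bundles over the intervals processed so far.

```
CONVERT
1  e_k ← 0 for k = 1, ..., Δ;
2  for each dyadic interval J, by increasing right endpoint
       and then by increasing length, do
3      for k ← 1, ..., Δ do
4          keep min(x_{J,k}, ⌊x̄_{J,k}⌋) of the k-bundles with home J
               and release the others;
5          e_k ← e_k + min(x_{J,k}, ⌊x̄_{J,k}⌋) − x̄_{J,k};
6      for each bundle released at J do
7          k ← a size that minimizes e_k;
8          convert the bundle to size k;  e_k ← e_k + 1;
```

Figure 1: Correcting the Selected Plans.

**Lemma 7.** *Let a′_{k,t} be the number of slots of size k that open by period t in the n bins after CONVERT. Let ā_{k,t} be the expected number in the relaxation. For all k and t,*

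$$a'_{k,t}\ \ge\ \bar a_{k,t}-\Lambda(6D+\Delta+L).$$

*Proof.* The first step is to bound the surpluses. When the iteration for J ends, the processed intervals are the dyadic subintervals of J and those of the prefix of periods preceding J. This prefix splits into maximal dyadic intervals, at most one per level. Conversions preserve the number of bundles, so Σ_k e_k is the sum of y − ȳ over J and these maximal intervals. Hence, at the end of every iteration,

$$\Big|\sum_k e_k\Big|\le2D. \tag{3}$$

Line 5 never increases e_k. During lines 6–8, the sum Σ_k e_k increases to its value at the end of the iteration, so the minimum in line 7 is at most 2D/Δ. It follows that e_k ≤ 2D/Δ + 1 for all k at all times. Combining this with (3), at the end of every iteration,

$$e_k\ \ge\ -2D-(\Delta-1)(2D/\Delta+1)\ \ge\ -4D-\Delta. \tag{4}$$

Now fix k and t. Let 𝒥 be the set of maximal dyadic intervals contained in [1,t]. They partition [1,t], and there is at most one per level. For any selection of greedy plans, the number of slots of size k that open by period t is

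$$\frac{\Lambda}{k}\sum_{J\subseteq[1,t]}x_{J,k}\ +\ \sum_{J\in\mathcal J}\ell_{J,k}. \tag{5}$$

Thus ā_{k,t} is given by (5) with x̄ and ℓ̄. Consider the two terms in turn.

The dyadic intervals contained in [1,t] form an initial segment of the order in line 2. By (4), after CONVERT, the bundles with these homes supply at least

$$\frac{\Lambda}{k}\Big(\sum_{J\subseteq[1,t]}\bar x_{J,k}-4D-\Delta\Big)$$

slots of size k, all open by period t.

Before CONVERT, the second term of (5) is at least its expectation minus D. A slot counted in this term disappears only if it belongs to a released bundle whose home meets [1,t] without being contained in it. Such a home contains both t and t+1. There is no such interval of level 0, and at most one of each level i ≥ 1. At an interval of level i ≥ 1, line 4 releases at most D_i + 1 k-bundles. At most Λ(D+L) of these slots therefore disappear.

The total shortfall is at most Λ(4D+Δ) + D + Λ(D+L) ≤ Λ(6D+Δ+L). □

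*Proof of Theorem 3.* Return to the original periods, letting the slots of periods 1, …, n open in period 0, and restore the bins that were set aside. By (2) and Lemma 7, the plans and the optimal vector z satisfy the hypothesis of Lemma 1 with a shortage of O_Δ((M+1)^{1/4}). This gives an assignment of value at least LP(I) − γ_Δ w_max(M+1)^{1/4} and proves the first claim.

For fixed Δ, every step takes time polynomial in the input size and the largest capacity. For the second claim, first truncate all capacities at Δ|R| and merge consecutive periods that no longer differ. This preserves the feasible assignments and does not increase M. □

## 5 The Sub-Optimality Approximation

Let r be a request arriving in period 0 and let b be a bin with C_b(0) ≥ c_r. Write OPT(r ← b) for the best value of an assignment that places r in b. The *regret* of this decision is OPT − OPT(r ← b). The regret algorithm of [18] estimates it from an optimal solution σ\*, which is assumed to be given throughout this section.

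The lower bounds below apply to procedures that run in polynomial or pseudo-polynomial time, such as those built from the knapsack dynamic programs of [18]. They do not exclude a further call to an exact solver.

**Forcing a Small Request** There is a trivial repair. If r is not already in b, evict the earliest requests of b until their total size reaches c_r or the bin is empty, and move r to b. In any period, the bin then either holds only r or has a load no larger than before. At most c_r requests are evicted, so

$$0\le \mathrm{OPT}-\mathrm{OPT}(r\leftarrow b)\le c_r\,w_{\max}. \tag{6}$$

Already in the simplest case, it is hard to tell the two ends of this range apart.

**Theorem 4.** *Suppose that all sizes are 1 or 2, all rewards are 1, and c_r = 1. The regret is 0 or 1, and deciding which is NP-hard, even when σ\* is given.*

*Proof.* The first claim follows from (6). For the second, let (G, k) be an instance of Independent Set. Add an isolated vertex b. Then add a set Y of k+1 new vertices, each adjacent to exactly the vertices outside Y.

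Apply the construction of Section 3.1 with p = 1, q = 2, and one bin per vertex. The sets A_j are the edges, β_j = 1, and ν = k+1. By Lemma 2, all requests can be accepted with the small ones in X if and only if X is an independent set of size k+1. The choice X = Y yields an optimal solution σ\*.

Let r be a small request. The regret of r ← b is 0 if and only if some independent set of size k+1 contains b. This holds if and only if G has an independent set of size k. □

**Forcing a Large Request** Bound (6) deteriorates when r is large, as with a group booking. The threshold of Sections 3 and 4 then reappears.

**Theorem 5.** *(a) For fixed Δ, suppose that all requests other than r have size at most Δ. Given σ\*, one can compute in polynomial time an assignment that places r in b and has value at least*

$$\mathrm{OPT}(r\leftarrow b)-O_\Delta\big(w_{\max}\min\{c_r,(M+1)^{1/4}\}\big).$$

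*(b) For any two fixed types of different sizes, there is an ε > 0 such that, given σ\*, it is NP-hard to distinguish regret 0 from regret greater than εM^{1/4}. This holds when all requests other than r have these types, r has one of the two rewards, and c_r = O(M^{1/4}).*

Thus, unless P = NP, neither term of the minimum in (a) can be replaced by one of smaller order when Δ ≥ 2.

*Proof.* For (a), remove r, subtract c_r from every capacity of b, and apply Theorem 3. Return the better of the resulting assignment and the trivial repair.

For (b), take I = I(𝒮) as in Theorem 1, with request set R. Fact 2(b) and Lemma 3 give an assignment σ for I that rejects d = O(√N) requests. Let (c\*, w\*) be the type with the larger ratio of reward to size. Put g = 1 + qd and s = gc\*.

Add two spare bins of constant capacity s. Add a new initial period in which the original bins have capacity 0. They receive their initial capacities through 2N further increases, after which the requests of I arrive as before. The arrivals in the new period are a request r of size s and reward w\*, and g+1 requests of type (c\*, w\*). We still have M = Θ(N²), and s = O(M^{1/4}).

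Let σ\* follow σ on the original bins and place g of the g+1 new requests in the first spare bin. The remaining one, and the d requests rejected by σ, fit in the second spare bin. Then σ\* accepts everything except r and has value w(R) + (g+1)w\*.

An assignment that accepts r fills one spare bin with it. The other spare bin earns at most sw\*/c\* = gw\*, and the original bins earn at most OPT(I). Both bounds can be attained together. For either spare bin b, therefore,

$$\mathrm{OPT}(r\leftarrow b)=\mathrm{OPT}(I)+(g+1)w^*.$$

Hence σ\* is optimal and the regret equals loss(I). The claim follows as in Theorem 1. □

**Unrestricted Sizes** Without cancellations, forcing r into b leaves a multi-knapsack problem, so the constant factor of [18] can be lowered to 1+ε by [4]. This is no longer possible with cancellations.

**Theorem 6.** *Let the request types be part of the input. There is a constant c₀ > 1 such that it is NP-hard to find an assignment within a factor c₀ of OPT. It is also NP-hard, given σ\*, to find an assignment that places r in b and is within a factor c₀ of OPT(r ← b). Both claims hold with polynomially bounded numbers.*

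*Proof.* Maximum independent set in cubic graphs is NP-hard to approximate within some constant factor greater than 1 [1]. Let G be a cubic graph with vertices 1, …, n and edges 1, …, h, where h = 3n/2. Its independence number satisfies ind(G) ≥ n/4. Greedily color the edges with colors 0, …, 4 so that adjacent edges differ, and let Q = h+1.

There is one bin per vertex, of initial capacity 0, and all rewards are 1. Edge j, of color i, has a request of size jQ^i. These requests arrive by increasing size. Just before each arrives, the capacities of its two endpoints are raised by its size. At that moment, every other bin has capacity at most

$$(j-1)Q^i+\sum_{i'<i}hQ^{i'}=jQ^i-1 .$$

An edge request therefore fits only in its endpoints, and a bin can hold all three of its edges.

All capacities are now below Q⁵. For v = 1, …, n in turn, raise the capacity of bin v to vQ⁵ and let a request of that size arrive. It fits only in bin v, and only if that bin is empty.

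If X is the set of accepted vertex requests and e(X) is the number of edges inside X, the best possible value is h + |X| − e(X). Deleting one endpoint of each such edge leaves an independent set of size at least |X| − e(X). Thus OPT = h + ind(G), and an assignment with additive error E yields an independent set with additive error at most E. Since OPT ≤ 7·ind(G), the first claim follows.

For the second claim, let W = h+n and let s be one more than the total size of the requests. Add two spare bins of constant capacity s and three requests in period 0:

- the request r, of size s and reward 1;
- a request of size s and reward W+1;
- a request of size 1 and reward 1.

All requests except r fit in the spare bins, which gives an assignment σ\* of value 2W+2. If r is accepted, it fills a spare bin b, and the other spare bin earns at most W+1. Hence

$$\mathrm{OPT}(r\leftarrow b)=W+2+h+\mathrm{ind}(G)\le 2W+2,$$

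and σ\* is optimal. This value is O(ind(G)), and additive errors transfer to independent sets as before. □

## 6 Comparison with Earlier Results

The problem and the models (IP₁) and (IP₂) come from [18], which proves the equivalence of the models and evaluates them experimentally. The worst-case bounds above do not contradict those experiments. In particular, the instances of Section 3 use Θ(√M) bins.

Earlier approximation schemes cover one period or one bin. For one period, Chekuri and Khanna [4] give a polynomial-time approximation scheme, and fixed request types can be handled exactly even when their multiplicities are written in binary [9]. For one bin, Gao, Birge, and Gupta [7] give a fully polynomial scheme. Combined with the framework of Fleischer et al. [6], it gives a (1 − 1/e − ε)-approximation for many bins. Theorems 1 and 6 show that neither exact solvability for fixed types nor the approximation schemes extend to many bins and many periods. To the best of my knowledge, the additive approximability of this problem had not been studied.

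Discrepancy was connected to packing by Eisenbrand, Pálvölgyi, and Rothvoß [5]. Hoberg and Rothvoss [8] used partial coloring to bound the additive gap of bin packing by a logarithm, and a recent preprint [15] proves that every constant additive error is NP-hard for bin packing. The difficulty in those works comes from having many item sizes. Here two sizes suffice, and the upper and lower bounds agree.

The hardness in Theorem 1 is inherited from [3]. The new step is the encoding of set systems by cancellations. The algorithm builds on the rounding methods of [10, 11, 12, 13], and exchanging groups of items of equal total size is a familiar device in scheduling with bounded processing times (e.g., [14]). Its new part is the treatment of bundles in Sections 4.3 and 4.4, which controls such exchanges in all periods at once.

## 7 Conclusion

This paper determined the worst-case cost of cancellations in the offline reservation problem with fixed request types and no overbooking. With one request size, the problem is solvable exactly in polynomial time. With two or more, the gap of the configuration relaxation is Θ(M^{1/4}), and so is the best polynomial-time additive error unless P = NP. Single-bin cutting planes cannot reduce the order of this gap, and an optimal solution of the scenario does not make regrets easy to compute.

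The constant γ_Δ obtained here is exponential in Δ, and its true growth remains open. So does the best approximation factor for unrestricted sizes.
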